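\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\CC}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\sE}{\mathsf E}
\newcommand{\ltd}{L^2(\R^d)}
\newcommand{\eps}{\varepsilon}
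\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Regular signals in sampled STFT phase retrieval]{Regular signals and the critical density\\ in sampled STFT phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lattice samples of a spectrogram never determine all of $\ltd$ up to a global phase. The counterexamples of Grohs and Liehr are assembled from shifted copies of the reflected window, so they are as regular as the window. We ask whether there must also be counterexamples which are more regular than the window. The answer is no, and for regular signals a critical sampling density exists. It is equal to one, as in the presence of phase information. Precisely, for every lattice of density at least one and a Baire-typical window, every signal in $\ltd$ which is integrable, H\"older continuous, or of positive Sobolev regularity is determined by its spectrogram samples among \emph{all} square-integrable functions. We further construct Parseval Gabor frames of redundancy arbitrarily close to one, with windows of any prescribed finite smoothness, for which every signal that is smoother than the window is determined in the same sense. The conditions on the density and on the regularity are both sharp.
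\end{abstract}

\maketitle

\section{Introduction}

Let $g\in\ltd$ be a window function and let $\cL=L\Z^{2d}$, $L\in\mathrm{GL}_{2d}(\R)$, be a lattice of density $D(\cL)=|\det L|^{-1}$. The short-time Fourier transform (STFT) of $f\in\ltd$ is
$$
V_gf(x,\omega)=\int_{\R^d}f(t)\overline{g(t-x)}e^{-2\pi i\omega\cdot t}\,dt .
$$
Its samples on $\cL$ determine $f$ exactly when the Gabor system $\cG(g,\cL)=\{e^{2\pi i\omega\cdot t}g(t-x):(x,\omega)\in\cL\}$ is complete. By the density theorem, a window with this property exists if and only if $D(\cL)\ge1$ \cite{Bekka,Heil}.

In STFT phase retrieval only the moduli of the samples are known. Write $f\sim h$ if $f=\kappa h$ for some $\kappa$ in the unit circle $\T$. Following Grohs and Liehr \cite{GL}, we collect the signals which cannot be recovered in the set
$$
\cN(g,\cL)=\{f\in\ltd:\ \exists\,h\in\ltd,\ h\nsim f,\ |V_gh|=|V_gf|\text{ on }\cL\}.
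$$
After the univariate results \cite{AW,GL1}, it was proved in \cite{GL} that $\cN(g,\cL)$ contains an infinite-dimensional cone for every window and every symplectic or separable lattice. In this sense the phaseless problem has no critical density.

Uniqueness on all of $\ltd$ can be restored by changing the measurements. For $d=1$, four windows on a lattice of density four suffice \cite{GLR}. Sun and Zhou recently lowered the density to two \cite{SZ}, which amounts to eight measurements per unit area. For a single polynomial-Gaussian window, the lattice can be replaced by a suitable uniformly discrete set \cite{DGLT}. If one keeps a single window and a lattice, then most known results restrict both $f$ and its competitor $h$, for instance to a common compact support or to a shift-invariant space \cite{GL2,GLS}.

Much less is known about individual signals outside $\cN(g,\cL)$. The results closest to ours concern the Gaussian window $\varphi$ and $d=1$. Alaifari, Bartolucci and Wellershoff showed that $\cN(\varphi,\cL)$ is dense, while $\varphi\notin\cN(\varphi,\alpha\Z^2)$ for $0<\alpha<1$ \cite{ABW}. Wellershoff extended the latter statement, on suitable sufficiently dense lattices, to signals whose Bargmann transform has exponential type \cite{W}. All these signals are entire functions.

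\subsection{Motivation: the regularity of counterexamples}

The counterexamples in \cite{GL} are linear combinations of time-frequency shifts of $t\mapsto g(-t)$. As pointed out in \cite[Remark 3.14]{GL}, a window of class $C^n$ therefore has counterexamples of class $C^n$, so that smoothness of the signal appears to be of no help. This argument leaves out the case in which the signal is \emph{more} regular than the window. That case is natural: in ptychography the window is an aperture, which is chosen by the experimenter and may be much rougher than the object. We are led to a question which does not seem to have been raised.

\begin{quote}
\emph{Must $\cN(g,\cL)$ contain a function which is more regular than $g$? If not, how dense must $\cL$ be in order to keep all such functions out of $\cN(g,\cL)$?}
\end{quote}

The competitor $h$ is not assumed to be regular, so $D(\cL)\ge1$ is necessary. A modulus is one real number and a sample is two, so a count of parameters suggests that the density has to be at least two. We show that density one suffices.

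\subsection{Contributions}\label{sec:contr}

Let $\cK$ be the set of all $f\in\ltd$ such that $f$ or its Fourier transform $\hat f$ has at least one of the following properties:
\begin{enumerate}
\item it belongs to the Sobolev space $H^t(\R^d)$ for some $t>0$;
\item it is uniformly H\"older continuous of some positive order;
\item it belongs to $L^q(\R^d)$ for some $1\le q<2$.
\end{enumerate}
Our first result says that, for a typical window, the moduli of the samples of such a signal dictate their phases. Even a one-sided inequality suffices. A set is called residual if it contains a dense $G_\delta$.

\begin{theorem}\label{thm:A}
Let $\cL\subseteq\R^{2d}$ be an arbitrary lattice. There is a residual set of windows $g\in\ltd$ with the following property. If $f\in\cK$ and $h\in\ltd$ satisfy
$$
|V_gh(z)|\le|V_gf(z)|\quad\forall z\in\cL,
$$
then $V_gh=\kappa V_gf$ on $\cL$ for some $\kappa\in\CC$.
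\end{theorem}

This yields a density theorem for phaseless sampling.

\begin{corollary}\label{cor:A}
For a lattice $\cL\subseteq\R^{2d}$ the following are equivalent:
\begin{enumerate}
\item $D(\cL)\ge1$.
\item $\cN(g,\cL)\ne\ltd$ for some $g\in\ltd$.
\item $\cN(g,\cL)\cap\cK=\emptyset$ for a residual set of windows $g\in\ltd$.
\end{enumerate}
\end{corollary}

For example, there is a window for which every $f\in L^1(\R)\cap L^2(\R)$ is determined within $L^2(\R)$, up to a global phase, by the values of $|V_gf|$ on $\Z^2$.

Typical elements of $\ltd$ are very rough, so we turn next to smooth and well localized frames. Call $\cL$ \emph{admissible} if $\cG(g_0,\cL)$ is a frame for some Schwartz function $g_0$. For $d=1$ this means $D(\cL)>1$, and in every dimension the lattices $\alpha\Z^d\times\beta\Z^d$ with $\alpha,\beta>0$, $\alpha\beta<1$ are admissible. Theorem \ref{thm:known}(3) gives the complete list. Let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$. For $s>0$ let $\cW^s$ be the space of all $g\in\ltd$ with
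$$
\|g\|_{\cW^s}\coloneqq\sup_{R\ge0}\,(1+R)^s\int_{|z|\ge R}|V_\varphi g(z)|\,dz<\infty .
$$
Its elements satisfy $V_\varphi g(z)=O(|z|^{-s})$, and they have smoothness and decay of every order below $s$.

\begin{theorem}\label{thm:B}
Let $g_0\in\cS(\R^d)$ generate a frame $\cG(g_0,\cL)$, let $s>0$, and let $0\ne\lambda\in\cL$. Then every $\cW^s$-neighbourhood of $g_0$ contains a window $g$ with the following properties.
\begin{enumerate}
\item $\cG(g,\cL)$ is a frame. It is a Parseval frame if $\cG(g_0,\cL)$ is.
\item Suppose that $f\in\ltd$ satisfies $V_\varphi f(z)=o(|z|^{-s})$ as $|z|\to\infty$ in some open cone containing $\lambda$. If $h\in\ltd$ and $|V_gh|\le|V_gf|$ on $\cL$, then $h\in\CC f$. In particular, $f\notin\cN(g,\cL)$.
\item Some $f\in\cN(g,\cL)$ satisfies $V_\varphi f(z)=O(|z|^{-s})$ on all of $\R^{2d}$.
\end{enumerate}
\end{theorem}

Thus the passage from $O$ to $o$, in a single direction of the time-frequency plane, removes all ambiguity. In the classical scales of smoothness our question has the following answer. Here $C^n_b$ denotes the functions with bounded continuous derivatives up to order $n$.

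\begin{corollary}\label{cor:B}
Let $\cL$ be admissible, let $r,t\ge0$, and let $m,n\in\N_0$.
\begin{enumerate}
\item There is $g\in H^r$ with $\cN(g,\cL)\cap H^t=\emptyset$ if and only if $t>r$.
\item There is $g\in L^2\cap C_b^n$ with $\cN(g,\cL)\cap C^m_b=\emptyset$ if and only if $m>n$.
\end{enumerate}
Whenever such a window exists, it can be chosen to generate a Parseval frame.
\end{corollary}

Finally, boundedness is a form of regularity which never helps on a separable lattice. The next statement also removes the assumption of a real-valued window from the Pauli-type result \cite[Theorem 1.4]{GL}.

\begin{proposition}\label{prop:C}
Let $\cL\subseteq\mathcal A\times\R^d$ for a lattice $\mathcal A\subseteq\R^d$. For every $g\in\ltd$ there are $f_+\nsim f_-$ in $L^2\cap L^\infty$ such that $|f_+|=|f_-|$ on $\R^d$ and $|V_gf_+|=|V_gf_-|$ on $\cL$.
\end{proposition}

Consequently, for a separable lattice and $1\le q\le\infty$, a window with $\cN(g,\cL)\cap L^q=\emptyset$ exists if and only if $q<2$ and $D(\cL)\ge1$.

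\subsection{Outline}

Section \ref{sec:prel} fixes notation and states the results that we quote. Section \ref{sec:counter} contains the counterexamples. Theorem \ref{thm:A} and Corollary \ref{cor:A} are proved in Sections \ref{sec:thin}--\ref{sec:typical}. They ultimately rest on the fact that a simple pole is not square-integrable in the plane. Theorem \ref{thm:B} and Corollary \ref{cor:B} are proved by a different method in Sections \ref{sec:lac}--\ref{sec:frames}. Two elementary lemmas are verified in the Appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Time-frequency analysis}

For $z=(x,\omega)$ and $z'=(x',\omega')$ put
$$
\rho(z)f(t)=e^{-\pi ix\cdot\omega}e^{2\pi i\omega\cdot t}f(t-x),\qquad [z,z']=\omega\cdot x'-x\cdot\omega',
$$
and let $\cR f(t)=f(-t)$. Then
\begin{equation}\label{eq:weyl}
\rho(z)\rho(z')=e^{\pi i[z,z']}\rho(z+z'),\qquad \rho(z)^*=\rho(-z)=\cR\rho(z)\cR .
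\end{equation}
We work with the coefficients $C_gf(\nu)=\ip{f}{\rho(\nu)g}$, $\nu\in\cL$. They differ from $V_gf(\nu)$ by a unimodular factor depending only on $\nu$. The function $V_gf$ is bounded and vanishes at infinity, and it is a Schwartz function if $f$ and $g$ are. For $f\in\ltd$ and $g\in\cS(\R^d)$ one has
\begin{equation}\label{eq:change}
|V_gf|\le|V_\varphi f|*|V_g\varphi| .
\end{equation}
See \cite[Chapters 3 and 11]{Gr} for these facts.

\subsection{Lattices and twisted convolution}

The adjoint lattice is $\cL^\circ=\{z:[z,\mu]\in\Z\ \forall\mu\in\cL\}$. The operators $\rho(\nu)$, $\nu\in\cL^\circ$, commute with the operators $\rho(\mu)$, $\mu\in\cL$. The product of two sequences on a lattice will always be their twisted convolution,
$$
(ab)(\nu)=\sum_\mu a(\mu)b(\nu-\mu)e^{\pi i[\mu,\nu]},\qquad\text{and we set}\quad a^*(\nu)=\overline{a(-\nu)} .
$$
In this way $\ell^1$ is a Banach $*$-algebra, and $\ell^2$ and $\ell^\infty$ are bimodules over it. We write $c_{00}$ for the finitely supported sequences, $\delta_\mu$ for the point mass at $\mu$, and $1=\delta_0$. Absolute values and inequalities are understood pointwise. The map $a\mapsto\rho(a)=\sum_\mu a(\mu)\rho(\mu)$ is a $*$-representation of $\ell^1$, and \eqref{eq:weyl} gives
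\begin{equation}\label{eq:module}
C_g(\rho(a)f)=a\,C_gf,\qquad C_{\rho(a)^*g}f=(C_gf)\,a\qquad(a\in\ell^1(\cL)).
\end{equation}

For $b\in\ell^1(\cL)$ let $\sE b$ be the restriction of $b$ to $\cL\cap\cL^\circ$, extended by zero. The range of $\sE$ consists of central elements and is closed under $*$, and $\sE(b\,\sE b')=\sE b\,\sE b'$. Since
\begin{equation}\label{eq:conj}
(\delta_\mu b\,\delta_{-\mu})(\nu)=e^{2\pi i[\mu,\nu]}b(\nu),
\end{equation}
dominated convergence shows that
\begin{equation}\label{eq:avg}
\sE b=\lim_{n\to\infty}n^{-2d}\sum_{\mu\in L\{1,\dots,n\}^{2d}}\delta_\mu b\,\delta_{-\mu}\quad\text{in }\ell^1 .
\end{equation}

\subsection{Gabor systems}

We quote the following results.

\begin{theorem}\label{thm:known}
Let $\cL\subseteq\R^{2d}$ be a lattice and $D=D(\cL)$.
\begin{enumerate}
\item Some $\cG(g,\cL)$ is complete in $\ltd$ if and only if $D\ge1$ \cite[Theorem 4]{Bekka}, \cite{Heil}.
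\item The cyclic vectors of a von Neumann algebra form a $G_\delta$ set which is empty or dense \cite{DM}.
\item $\cL$ is admissible if and only if $D>1$ and the index $n\le\infty$ of $\cL\cap\cL^\circ$ in $\cL$ satisfies $\sqrt n\,(1-1/D)\ge d$. In that case there is a Parseval frame with a Schwartz window \cite{ETV}, \cite[Theorem 1.3]{CP}.
\item If $g_0\in\cS(\R^d)$ generates a frame over $\cL$, then its canonical dual window $\tilde g_0$ belongs to $\cS(\R^d)$ \cite{GrL,Luef}. It satisfies the Wexler--Raz relations $D\ip{\tilde g_0}{\rho(\nu)g_0}=\delta_0(\nu)$, $\nu\in\cL^\circ$ \cite{FZ}.
\item If $V_\varphi g\in L^1(\R^{2d})$, then the frame operator of $\cG(g,\cL)$ is the absolutely convergent sum $D\sum_{\nu\in\cL^\circ}\ip{g}{\rho(\nu)g}\rho(\nu)$ \cite{FZ}.
\end{enumerate}
\end{theorem}

In the situation of (4), put $p=C_{g_0}\tilde g_0$ and $q=1-p$. Both sequences decrease rapidly. Applying $C_{g_0}$ to the expansion $f=\sum_\mu C_{g_0}f(\mu)\rho(\mu)\tilde g_0$ gives $C_{g_0}f=(C_{g_0}f)p$. Together with (3) and (4), this shows that
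\begin{equation}\label{eq:pq}
(C_{g_0}f)q=0\ \ \forall f\in\ltd,\qquad pq=0,\qquad \sE p=\tfrac1D,\qquad \sE q=1-\tfrac1D\ne0 .
\end{equation}

\subsection{Tails and decay in a direction}\label{sec:tails}

Fix $s>0$ and $\lambda\ne0$. For a finite measure $m$ on $\R^{2d}$ let
$$
\|m\|_{(s)}=\sup_{R\ge0}\,(1+R)^s\,|m|(\{|z|\ge R\}).
$$
An asymptotic estimate holds \emph{in the direction $\lambda$} if it holds as $|z|\to\infty$ in some open cone containing $\lambda$. A sequence on a lattice is regarded, as needed, as a measure or as a function which vanishes off the lattice.

\begin{lemma}\label{lem:tails}
Let $m,m'$ be positive measures with $\|m\|_{(s)},\|m'\|_{(s)}<\infty$, and let $F\ge0$ be a bounded Borel function on $\R^{2d}$.
\begin{enumerate}
\item $\|m*m'\|_{(s)}\le2^{s+1}\|m\|_{(s)}\|m'\|_{(s)}$.
\item If $F$ is $O(|z|^{-s})$ in the direction $\lambda$, then so is $F*m$.
\item If $F$ is $o(|z|^{-s})$ in the direction $\lambda$, then so is $F*m$ in each of the following two cases: \emph{(a)} $m(\{|z|\ge R\})=o(R^{-s})$; \emph{(b)} $F$ vanishes at infinity and $m$ is supported in $\{z:z\cdot\lambda\le0\}$.
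\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:tails}.
\end{proof}

By (1), the sequences $b$ on a lattice $\Lambda\subseteq\R^{2d}$ with $\|b\|_{(s)}<\infty$ form, after rescaling the norm, a Banach $*$-algebra $\cB^s(\Lambda)$. Also by (1),
\begin{equation}\label{eq:Wmod}
\|\rho(b)g\|_{\cW^s}\le2^{s+1}\|b\|_{(s)}\|g\|_{\cW^s}.
\end{equation}
If $g\in\cW^s$, then $|V_\varphi g|\le|V_\varphi g|*|V_\varphi\varphi|$ shows that $V_\varphi g(z)=O(|z|^{-s})$. Moreover, $(1+|z|)^rV_\varphi g$ is integrable for $r<s$. The inversion formula for the STFT therefore gives $\cW^s\subseteq H^r\cap C_b^n$ whenever $r,n<s$.

\section{Main results}

\subsection{Counterexamples on arbitrary lattices}\label{sec:counter}

The negative statements use the mechanism of \cite{GL}. We phrase it through the fact that $\rho(z)\cR$ is self-adjoint, which follows from \eqref{eq:weyl}. In this form it applies to every lattice.

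\begin{lemma}\label{lem:barrier}
Let $0\ne g\in\ltd$, $0\ne\nu\in\cL^\circ$ and $f_\pm=\cR g\pm i\rho(\nu)\cR g$. Then $f_+\nsim f_-$ and $|V_gf_+|=|V_gf_-|$ on $\cL$.
\end{lemma}
\begin{proof}
For $\nu'\in\cL^\circ$ and $\mu\in\cL$, the number $\ip{\rho(\nu')\cR g}{\rho(\mu)g}=\pm\ip{\rho(\nu'-\mu)\cR g}{g}$ is real. Hence $C_gf_-=\overline{C_gf_+}$. Since $\ip{\rho(\nu)^n\cR g}{\cR g}\to0$, the functions $\cR g$ and $\rho(\nu)\cR g$ are linearly independent. Thus $f_+\nsim f_-$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:C}]
We may assume $g\ne0$. The function
$$
G(t)=\sum_{a\in\mathcal A}\big(|g(a+t)|^2+|g(a-t)|^2\big)
$$
is even, $\mathcal A$-periodic and finite almost everywhere. For large $T$ the set $\{0<G\le T\}$ has positive measure. Split it into two disjoint, symmetric, $\mathcal A$-periodic sets $E_1,E_2$ of positive measure. The functions $u_j=\mathbf 1_{E_j}\cR g$ are non-zero and bounded by $\sqrt T$. For $\mu\in\cL$, multiplication by $\mathbf 1_{E_j}$ commutes with $\rho(-\mu)\cR$, so $C_gu_j$ is real-valued. The functions $f_\pm=u_1\pm iu_2$ have all the required properties.
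\end{proof}

\subsection{Thin sets and a linear criterion}\label{sec:thin}

The members of $\cK$ have one feature in common. Along sparse progressions, sums of their time-frequency coefficients are smaller than the Cauchy--Schwarz inequality predicts for a square-summable sequence.

\begin{definition}
A bounded set $K\subseteq\ltd$ is \emph{thin along} $\lambda\ne0$ if, for every $\psi\in\cS(\R^d)$, the quantity
$$
\Theta_\psi(m)=\limsup_{\N\ni\tau\to\infty}\ \sup_{f\in K}\ \sup_{I\subseteq\Z\setminus\{0\},\ |I|\le m}\ \sum_{k\in I}|\ip{f}{\rho(k\tau\lambda)\psi}|
$$
is $o(\sqrt m)$ as $m\to\infty$.
\end{definition}

\begin{lemma}\label{lem:thin}
Let $\lambda=(x_0,\omega_0)$ with $x_0\ne0$ and $\omega_0\ne0$. Then $\cK$ is a countable union of sets which are thin along $\lambda$. Moreover, $\cK$ is invariant under every $\rho(z)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:thin}.
\end{proof}

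Let $K\subseteq\ltd$ be bounded, let $B$ be a bounded operator, and let $\eta>0$. Denote by $\cO(K,B,\eta)$ the set of all $g\in\ltd$ for which there is $a\in c_{00}(\cL)$ with
\begin{equation}\label{eq:cert}
\|\rho(a)g-Bg\|_2<\eta,\qquad \sup_{f\in K}\Big(\sum_{\nu}|a(\nu)||C_gf(\nu)|-|\ip{f}{Bg}|\Big)<\eta .
\end{equation}
For fixed $a$ both left-hand sides are continuous in $g$, so $\cO(K,B,\eta)$ is open.

\begin{lemma}\label{lem:crit}
Suppose that $g\in\cO(K,B,\eta)$ for every $\eta>0$. If $f\in K$, $h\in\ltd$ and $|C_gh|\le|C_gf|$, then $|\ip{h}{Bg}|\le|\ip{f}{Bg}|$.
\end{lemma}
\begin{proof}
With $a$ as in \eqref{eq:cert},
$$
|\ip{h}{Bg}|\le\eta\|h\|_2+\sum_\nu|a(\nu)||C_gh(\nu)|\le\eta\|h\|_2+|\ip{f}{Bg}|+\eta .
$$
Now let $\eta\to0$.
\end{proof}

We shall prove that $\cO(K,B,\eta)$ is dense if $K$ is thin and $B=\rho(\mu)-\zeta$ with $\mu\in\cL$ and $|\zeta|\ne1$. To a given window we add many small copies of its image under $B$, placed at lacunary positions. The idea of using a lacunary average to exploit the gap between $\ell^q$ and $\ell^2$ goes back to Katznelson's sets of uniqueness \cite{Katz}. Our main task is to control the arbitrary function $h$, and we first do so in a limiting model.

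\subsection{A Gaussian model}

Let $\gamma$ be the probability measure on $\CC$ with density $\pi^{-1}e^{-|w|^2}$. It\^o's complex Hermite polynomials \cite{Ito} are defined by
$$
\sum_{m,n\ge0}H_{m,n}(w)\frac{u^mv^n}{m!\,n!}=e^{uw+v\bar w-uv}.
$$
They span the polynomials in $w$ and $\bar w$. They are orthogonal in $L^2(\gamma)$ with $\|H_{m,n}\|^2=m!\,n!$, and
\begin{equation}\label{eq:rec}
H_{0,0}=1,\qquad H_{1,0}=w,\qquad \bar wH_{m,n}=H_{m,n+1}+mH_{m-1,n}.
\end{equation}
Let $\mathcal D=\N_0^2\setminus\{(0,0),(1,0)\}$.

\begin{lemma}\label{lem:gauss}
Let $\sigma$ be a finite positive measure on $\T$, let $b(\theta)=\theta-\zeta$ with $|\zeta|\ne1$, and let $\eps,\eta>0$. Put $G(\theta,w)=1+\eps\,b(\theta)\bar w$. Then there is a finite sum
$$
A(\theta,w)=\eps^{-1}H_{1,0}(w)+\sum_{k\in\Z}\ \sum_{(m,n)\in\mathcal D}a_{kmn}\,\theta^kH_{m,n}(w)
$$
such that $\|AG-b\|_{L^2(\sigma\otimes\gamma)}<\eta$.
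\end{lemma}
\begin{proof}
We have $\eps^{-1}H_{1,0}G-b=\eps^{-1}H_{1,0}+bH_{1,1}$. It must be shown that this function lies in the closed span of the functions $\theta^kH_{m,n}G$ with $k\in\Z$ and $(m,n)\in\mathcal D$. Let $\Phi\in L^2(\sigma\otimes\gamma)$ be orthogonal to that span. Trigonometric polynomials are dense in $L^2(\sigma)$. Hence, for $\sigma$-almost every $\theta$, we have $\Phi(\theta,\cdot)\in L^2(\gamma)$ and
$$
\int\Phi(\theta,w)\overline{G(\theta,w)}\ \overline{H_{m,n}(w)}\,d\gamma(w)=0\qquad\forall(m,n)\in\mathcal D .
$$
Fix such a $\theta$. For suitable $\alpha,\beta\in\CC$, all moments of the measure $(\Phi\overline G-\alpha-\beta w)\,d\gamma(w)$ vanish. Its Fourier transform is entire, so the measure is zero. Thus
$$
\Phi(\theta,w)=\frac{\alpha+\beta w}{1+\eps\,\overline{b(\theta)}\,w}\qquad\text{for almost every }w .
$$
The denominator has a zero because $b(\theta)\ne0$. A simple pole is not locally square-integrable in the plane, so the numerator is a multiple of the denominator. Therefore $\Phi$ does not depend on $w$, and it is orthogonal to $\eps^{-1}H_{1,0}+bH_{1,1}$.
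\end{proof}

\subsection{Implications for typical windows}\label{sec:typical}

\begin{proposition}\label{prop:dense}
Let $K$ be thin along a vector $\lambda\in\cL$, let $\mu\in\cL$, $|\zeta|\ne1$ and $\eta>0$, and put $B=\rho(\mu)-\zeta$. Then $\cO(K,B,\eta)$ is dense in $\ltd$.
\end{proposition}
\begin{proof}
Let $g_0\in\cS(\R^d)$, and let $\eps_0>0$ satisfy $\eps_0\|B\|(1+\sup_K\|f\|_2)<\eta/2$. It suffices to find $g$ with $\|g-g_0\|_2<\eps_0$ and $a\in c_{00}(\cL)$ such that
\begin{gather}
\|\rho(a)g-Bg_0\|_2<\eta/2,\label{eq:goal1}\\
\sum_\nu|a(\nu)||C_gf(\nu)|\le|\ip{f}{Bg_0}|+\eta/2\qquad\forall f\in K,\label{eq:goal2}
\end{gather}
since these inequalities imply \eqref{eq:cert}. Put $U=\rho(\mu)$ and let $\sigma$ be the spectral measure of $U$ associated with $g_0$. Choose $\eps>0$ with $\eps\|Bg_0\|_2<\eps_0$. Take $b,G,A$ from Lemma \ref{lem:gauss}, applied with $\eta/2$. These objects are now fixed. We shall choose a large integer $N$, and after that a large integer $\tau$.

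\textbf{Step 1: passage to a torus.} Let $I_{m,n}$ be the set of all $\alpha\in\{0,\pm1\}^N$ with exactly $m$ entries $1$ and $n$ entries $-1$. For $X\in\T^N$ put
$$
H^N_{m,n}(X)=m!\,n!\,N^{-(m+n)/2}\sum_{\alpha\in I_{m,n}}X^\alpha .
$$
These functions are orthogonal with respect to the Haar probability measure $dX$. Since $|I_{m,n}|\le N^{m+n}/(m!\,n!)$, we have $\|H^N_{m,n}\|^2\le m!\,n!$. Hence the linear map $J_N:\theta^kH_{m,n}\mapsto\theta^kH^N_{m,n}$ is a contraction with respect to the norms of $L^2(\sigma\otimes\gamma)$ and $L^2(\sigma\otimes dX)$.

Let $e_1,\dots,e_N$ be the standard basis of $\Z^N$. The pairs $(\alpha,j)$ with $\alpha\in I_{m,n}$ and $1\le j\le N$ fall into three classes:
\begin{enumerate}
\item[(i)] if $\alpha_j=0$, then $\alpha-e_j$ runs $n+1$ times through $I_{m,n+1}$;
\item[(ii)] if $\alpha_j=1$, then $\alpha-e_j$ runs $N-m-n+1$ times through $I_{m-1,n}$;
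\item[(iii)] if $\alpha_j=-1$, then the $n|I_{m,n}|$ vectors $\alpha-e_j$ are distinct and have $m+n$ non-zero entries.
\end{enumerate}
Consequently
$$
\big\|H^N_{0,1}H^N_{m,n}-H^N_{m,n+1}-mH^N_{m-1,n}\big\|_{L^2(dX)}=O(N^{-1/2}).
$$
Put $A_N=J_NA$ and $G_N=J_NG$. Comparison with \eqref{eq:rec} gives $\|A_NG_N-J_N(AG)\|\to0$. Thus, for all large $N$,
\begin{equation}\label{eq:torus}
\|A_NG_N-b\|_{L^2(\sigma\otimes dX)}<\eta/2 .
\end{equation}

\textbf{Step 2: passage to the lattice.} The map $\ell(\alpha)=\sum_j5^j\alpha_j$ is injective on $\Omega=\{-2,\dots,2\}^N$. For $\tau\in\N$ put $W_\alpha=\rho(\tau\ell(\alpha)\lambda)$, so that $W_\alpha W_\beta=W_{\alpha+\beta}$. To a trigonometric polynomial $P=\sum p_{k\alpha}\theta^kX^\alpha$ we associate the operator $P^{(\tau)}=\sum p_{k\alpha}W_\alpha U^k$. Let $\tau\to\infty$ along a sequence for which $e^{2\pi i\tau[\lambda,\mu]}\to1$. Then $\|W_\alpha U^k-U^kW_\alpha\|\to0$, and therefore
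\begin{equation}\label{eq:mult}
\|P_1^{(\tau)}P_2^{(\tau)}-(P_1P_2)^{(\tau)}\|\to0 .
\end{equation}
For distinct $\alpha,\beta\in\Omega$ we have $W_{\alpha-\beta}\to0$ weakly. If all exponents $\alpha$ of $P$ lie in $\Omega$, it follows that
\begin{equation}\label{eq:norm}
\|P^{(\tau)}g_0\|_2\to\|P\|_{L^2(\sigma\otimes dX)} .
\end{equation}
Define
$$
g=G_N^{(\tau)}g_0=g_0+\frac{\eps}{\sqrt N}\sum_{j=1}^NW_{-e_j}Bg_0 .
$$
Each $W_\alpha U^k$ is a unimodular multiple of some $\rho(\nu)$ with $\nu\in\cL$. Collecting terms, we obtain $a\in c_{00}(\cL)$ with $\rho(a)=A_N^{(\tau)}$. By \eqref{eq:norm}, $\|g-g_0\|_2\to\eps\|Bg_0\|_2<\eps_0$. By \eqref{eq:torus}--\eqref{eq:norm}, the inequality \eqref{eq:goal1} holds for large $\tau$.

\textbf{Step 3: proof of \eqref{eq:goal2}.} Write $A_N=\sum p_{k\alpha}\theta^kX^\alpha$. The left-hand side of \eqref{eq:goal2} is at most
\begin{equation}\label{eq:cost}
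\sum_{k,\alpha}|p_{k\alpha}|\,|\ip{f}{W_\alpha U^kg}| .
\end{equation}
Let $\Psi$ consist of the Schwartz functions $U^kg_0$ and $U^kBg_0$, where $k$ is $0$ or an exponent of $\theta$ in $A$. This finite set does not depend on $N$ or $\tau$. Put
$$
F(\beta)=\sum_{\psi\in\Psi}|\ip{f}{W_\beta\psi}|,\qquad S_r=\sup_{f\in K}N^{-r/2}\sum_{\beta\in\Omega_r}F(\beta),
$$
where $\Omega_r$ is the set of $\beta\in\Omega$ with exactly $r$ non-zero entries. Since $|\Omega_r|\le(4N)^r$ and $K$ is thin,
\begin{equation}\label{eq:Sr}
\lim_{N\to\infty}\limsup_{\tau\to\infty}S_r=0\qquad\text{for every }r\ge1 .
\end{equation}
The term $\eps^{-1}H^N_{1,0}$ of $A_N$ contributes to \eqref{eq:cost} at most
$$
\eps^{-1}S_1+\frac1N\sum_{i,j}|\ip{f}{W_{e_i-e_j}Bg_0}|\le\eps^{-1}S_1+S_2+|\ip{f}{Bg_0}| .
$$
For the other terms we use
$$
|\ip{f}{W_\alpha U^kg}|\le F(\alpha)+\eps N^{-1/2}\sum_jF(\alpha-e_j).
$$
By (i)--(iii), the term $a_{kmn}\theta^kH^N_{m,n}$ with $(m,n)\in\mathcal D$ and $r=m+n$ contributes at most
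$$
|a_{kmn}|\,m!\,n!\,\big(S_r+\eps(n+1)S_{r+1}+\eps S_{r-1}+\eps S_r\big),
$$
where $S_{r-1}$ is present only if $m\ge1$. By the definition of $\mathcal D$ we have $r\ge1$, and $r\ge2$ if $m\ge1$. So $S_0$ never occurs. There are finitely many terms, and \eqref{eq:Sr} yields \eqref{eq:goal2} if first $N$ and then $\tau$ is chosen large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Choose $\lambda\in\cL$ as in Lemma \ref{lem:thin} and write $\cK=\bigcup_iK_i$ with $K_i$ thin along $\lambda$. By Proposition \ref{prop:dense} and Baire's theorem, the intersection of the sets
$$
\cO(K_i,\rho(\mu)-\zeta,1/j),\qquad i,j\in\N,\quad\mu\in\cL,\quad\zeta\in(\Q+i\Q)\setminus\T,
$$
is a dense $G_\delta$. Let $g$ belong to it, and let $f\in\cK$, $h\in\ltd$ satisfy $|C_gh|\le|C_gf|$. If $C_gf=0$, there is nothing to prove. Otherwise we apply a suitable $\rho(\nu)$, $\nu\in\cL$, to both functions and assume that $C_gf(0)\ne0$. By Lemma \ref{lem:crit} and continuity in $\zeta$,
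$$
|C_gh(\mu)-\bar\zeta\,C_gh(0)|\le|C_gf(\mu)-\bar\zeta\,C_gf(0)|\qquad\forall\mu\in\cL,\ \zeta\in\CC .
$$
The choice $\bar\zeta=C_gf(\mu)/C_gf(0)$ gives $C_gh(\mu)=\kappa C_gf(\mu)$ with $\kappa=C_gh(0)/C_gf(0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:A}]
Assume (1). The windows for which $\cG(g,\cL)$ is complete are the cyclic vectors of the von Neumann algebra generated by $\rho(\cL)$. By Theorem \ref{thm:known}(1) and (2) they form a residual set. Let $g$ lie in this set and in the set of Theorem \ref{thm:A}. If $f\in\cK$ and $|V_gh|=|V_gf|$ on $\cL$, then $h=\kappa f$, and $|\kappa|=1$ unless $f=h=0$. This proves (3), which clearly implies (2).

If $D(\cL)<1$, then for every $g$ there is $u\ne0$ with $C_gu=0$. Any $f$ has the same samples as $f+nu$, and $f+nu\nsim f$ for large $n$. Hence (2) fails.
\end{proof}

\subsection{Lacunary windows}\label{sec:lac}

The perturbation used above is small in $\ltd$ but not in $\cW^s$, so Theorem \ref{thm:B} requires another construction. Fix $s>0$ and $0\ne\lambda\in\cL$. All sequences in this and the next subsection are indexed by $\cL$. Put
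\begin{align*}
\cE&=\{y\in\ell^2: y(\nu)=O(|\nu|^{-s})\text{ in the direction }\lambda\},\\
\cE_0&=\{y\in\ell^2: y(\nu)=o(|\nu|^{-s})\text{ in the direction }\lambda\}.
\end{align*}
Both are linear spaces, and both are closed under pointwise domination. By Lemma \ref{lem:tails} we have $\cE\,\cB^s(\cL)\subseteq\cE$ and $\cE_0\,c_{00}\subseteq\cE_0$.

Let $(u_j)_{j\ge1}\subseteq c_{00}$ be a dense sequence in the unit ball of $\ell^1$. By Dirichlet's approximation theorem, there are positive integer multiples $\lambda_j$ of $\lambda$, of length $R_j=|\lambda_j|\ge1$, such that
$$
R_{j+1}\ge(j+1)R_j,\qquad\operatorname{supp}u_j\subseteq\{|\mu|\le R_j/2\},\qquad e^{2\pi i[\lambda_j,\mu]}\to1\quad\forall\mu\in\cL .
$$
For $\eps>0$ define
\begin{equation}\label{eq:a}
a=1+\eps\sum_{j\ge1}R_j^{-s}\,\delta_{\lambda_j}u_j .
\end{equation}
The $j$-th term is supported in $\{|\mu|\le3R_j/2\}$, so $\|a-1\|_{(s)}=O(\eps)$. From now on $\eps$ is so small that $a$ is invertible in $\cB^s(\cL)$. Our window will be $\rho(a)^*g_0$.

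The next lemma extracts the profile of a sequence near the points $\lambda_j$. Its last part is a Leibniz rule, analogous to the tail asymptotics for convolutions of Chover, Ney and Wainger \cite{CNW}.

\begin{lemma}\label{lem:der}
For every $w\in\ell^1$ there is a linear map $\partial_w:\cE\to\ell^\infty$ such that the following holds for all $y,y'\in\cE$.
\begin{enumerate}
\item If $|y|\le|y'|$, then $|\partial_wy|\le|\partial_wy'|$.
\item If $y\in\cE_0$, then $\partial_wy=0$.
\item If $b$ decreases rapidly, then $\partial_w(yb)=(\partial_wy)b$.
\item $\partial_w(ya)=(\partial_wy)a+yw$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\partial_0=0$. For $w\ne0$ fix a free ultrafilter $\mathcal U$ on $\N$ along which $u_j\to w/\|w\|_1$ in $\ell^1$. Let $\Delta_jy=R_j^s\,\delta_{-\lambda_j}y$, so that $|\Delta_jy(\nu)|=R_j^s|y(\lambda_j+\nu)|$. For $y\in\cE$ there are $c,M>0$ such that, for all $j$,
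\begin{equation}\label{eq:Delta}
|\Delta_jy(\nu)|\le M\ \text{ if }|\nu|\le cR_j,\qquad\|\Delta_jy\|_\infty\le MR_j^s .
\end{equation}
Hence the pointwise limit $\Delta y=\lim_{\mathcal U}\Delta_jy$ exists and is bounded. Set $\partial_w=\eps^{-1}\|w\|_1\Delta$. Properties (1) and (2) are immediate.

Suppose that $b_j\to b$ in $\ell^1$ and that $R_j^s\sum_{|\mu|\ge cR_j/2}|b_j(\mu)|\to0$. We claim that
\begin{equation}\label{eq:pass}
\lim_{\mathcal U}\,(\Delta_jy)b_j=(\Delta y)b\qquad\text{pointwise}.
\end{equation}
Indeed, $((\Delta_jy)b_j)(\nu)=\sum_\mu\Delta_jy(\nu-\mu)b_j(\mu)e^{\pi i[\nu,\mu]}$. The part with $|\mu|\ge cR_j/2$ tends to zero by the second bound in \eqref{eq:Delta}. In the remaining part, $|\Delta_jy(\nu-\mu)|\le M$ for large $j$. Up to an arbitrarily small error this part can therefore be restricted to a fixed finite set of $\mu$, and \eqref{eq:pass} follows.

\textbf{Proof of (3).} Use $\Delta_j(yb)=(\Delta_jy)b$ and \eqref{eq:pass} with $b_j=b$.

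\textbf{Proof of (4).} Let $a_j$ be obtained from \eqref{eq:a} by omitting the terms of index at least $j$. Then
$$
\Delta_j(ya)=(\Delta_jy)a_j+\eps\,(\delta_{-\lambda_j}y\,\delta_{\lambda_j})u_j+\eps\sum_{i>j}R_i^{-s}(\Delta_jy)\delta_{\lambda_i}u_i .
$$
The support of $a_j$ has radius at most $3R_{j-1}/2=o(R_j)$, so the first term tends to $(\Delta y)a$ along $\mathcal U$ by \eqref{eq:pass}. By \eqref{eq:conj} and the choice of $\lambda_j$, we have $\delta_{-\lambda_j}y\,\delta_{\lambda_j}\to y$ in $\ell^2$. Hence the second term tends to $\eps\,yw/\|w\|_1$ along $\mathcal U$. The third term is bounded by $\eps M\sum_{i>j}(R_j/R_i)^s$, which tends to zero.
\end{proof}

\subsection{Rigidity of dominated coefficients}

Let $g_0\in\cS(\R^d)$ generate a frame over $\cL$, and let $p,q$ be as in \eqref{eq:pq}. The density of $\cL$ enters the following argument only through the inequality $\sE q\ne0$.

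\begin{proposition}\label{prop:rigid}
Let $x\in\cE_0$ and $y\in\ell^2$. If $yq=0$ and $|ya|\le|xa|$, then $y\in\CC x$.
\end{proposition}
\begin{proof}
Since $xa\in\cE$, we have $ya\in\cE$ and $y=(ya)a^{-1}\in\cE$. Put $v_w=\partial_wy$ for $w\in\ell^1$. We shall show that $v_u=0$ for every $u\in c_{00}$.

\textbf{Step 1: differentiation.} Let $u\in c_{00}$ and $w\in\ell^1$. By Lemma \ref{lem:der},
\begin{equation}\label{eq:first}
|v_ua+yu|=|\partial_u(ya)|\le|\partial_u(xa)|=|xu| .
\end{equation}
Thus $v_ua+yu\in\cE_0$. Since $yu\in\cE$ and $a^{-1}\in\cB^s(\cL)$, it follows that $v_u\in\cE$. We may therefore apply $\partial_w$ to each term of $v_ua+yu$, and obtain
\begin{equation}\label{eq:second}
(\partial_wv_u)a+v_uw+v_wu=0 .
\end{equation}
For $w=u$ this says that $v_u'\coloneqq\partial_uv_u$ satisfies $v_u'a+2v_uu=0$. In particular $v_u'\in\cE$, and applying $\partial_w$ once more gives
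\begin{equation}\label{eq:third}
(\partial_wv_u')a+v_u'w+2(\partial_wv_u)u=0 .
\end{equation}
By Lemma \ref{lem:der}(3), the relation $yq=0$ is inherited successively by $v_w$, $\partial_wv_u$ and $\partial_wv_u'$. Multiplying \eqref{eq:second} and \eqref{eq:third} on the right by $Q\coloneqq a^{-1}q$ thus removes their first terms:
\begin{align}
v_uwQ+v_wuQ&=0,\label{eq:secondQ}\\
v_u'wQ+2(\partial_wv_u)uQ&=0.\label{eq:thirdQ}
\end{align}

\textbf{Step 2: cancellation.} Let $v\in\ell^\infty$ and $k\in\ell^1$, and suppose that $vbk=0$ for all $b\in c_{00}$. By continuity the same holds for all $b\in\ell^1$, and \eqref{eq:avg} gives
\begin{equation}\label{eq:cancel}
v\,\sE(bkb')=0\qquad\forall b,b'\in\ell^1 .
\end{equation}
Since $\sE(aQ)=\sE q$ is a non-zero scalar, we obtain the rule
\begin{equation}\label{eq:rule}
vuQ=0\quad\forall u\in c_{00}\quad\Longrightarrow\quad v=0 .
\end{equation}
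By \eqref{eq:secondQ}, $(v_{w+w'}-v_w-v_{w'})uQ=0$ for all $u\in c_{00}$. Hence the map $w\mapsto v_w$ is additive.

Now take $w=bpa$ with $b\in c_{00}$. Then $wQ=bpq=0$, so $v_w=0$ by \eqref{eq:secondQ} and \eqref{eq:rule}. Equation \eqref{eq:second} becomes $\partial_wv_u=-v_ubp$, and \eqref{eq:thirdQ} turns into
\begin{equation}\label{eq:key}
v_u\,b\,puQ=0\qquad\forall u,b\in c_{00}.
\end{equation}

\textbf{Step 3: polarization.} Fix $\mu\in\cL$, and for $u\in\ell^1$ put $z_u=\sE(puQ\delta_{-\mu})$. This is a central element which depends linearly and continuously on $u$. By \eqref{eq:key} and \eqref{eq:cancel}, $v_uz_u=0$ for all $u\in c_{00}$. Additivity gives
$$
v_uz_{u'}+v_{u'}z_u=0\qquad\forall u,u'\in c_{00}.
$$
Multiplying by $z_{u'}$ and using $v_{u'}z_{u'}=0$, we find $v_uz_{u'}^2=0$. Right multiplication by the central element $z_{u'}$ is a normal operator on $\ell^2$, and $v_u\in\cE\subseteq\ell^2$. Hence $v_uz_{u'}=0$. By continuity this holds for all $u'\in\ell^1$. The choice $u'=\delta_\mu a$ gives
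$$
v_u\,\sE(p\,\delta_\mu q\,\delta_{-\mu})=0\qquad\forall\mu\in\cL .
$$
Averaging over $\mu$ as in \eqref{eq:avg} yields $v_u\,\sE p\,\sE q=0$. By \eqref{eq:pq}, $v_u=0$.

\textbf{Step 4: conclusion.} Now \eqref{eq:first} reads $|yu|\le|xu|$. Evaluation at the origin gives
$$
\Big|\sum_\mu y(\mu)u(-\mu)\Big|\le\Big|\sum_\mu x(\mu)u(-\mu)\Big|\qquad\forall u\in c_{00}.
$$
The linear functional on the left vanishes on the kernel of the one on the right. Therefore $y\in\CC x$.
\end{proof}

\subsection{Implications for Gabor frames}\label{sec:frames}

\begin{proof}[Proof of Theorem \ref{thm:B}]
\textbf{Proof of (1) and (2) for frames.} Put $g_1=\rho(a)^*g_0$. By \eqref{eq:Wmod}, $\|g_1-g_0\|_{\cW^s}=O(\eps)$. By \eqref{eq:module}, $C_{g_1}f=(C_{g_0}f)a$. Since $a$ is invertible in $\ell^1$, the system $\cG(g_1,\cL)$ is a frame.

Let $f,h$ be as in (2), with $g_1$ in place of $g$. Then $x=C_{g_0}f$ belongs to $\cE_0$, by \eqref{eq:change} and Lemma \ref{lem:tails}(3a). The sequence $y=C_{g_0}h$ satisfies $yq=0$ and $|ya|\le|xa|$. Proposition \ref{prop:rigid} gives $y\in\CC x$, and so $h\in\CC f$. If $\cG(g_0,\cL)$ is not a Parseval frame, we take $g=g_1$.

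\textbf{Proof of (1) and (2) for Parseval frames.} Suppose that $\cG(g_0,\cL)$ is a Parseval frame, so that $\tilde g_0=g_0$. We must correct $g_1$ without creating tails in the direction $\lambda$. To this end we use the classical Wiener--Hopf factorization of elements close to the identity, see \cite{CG}.

By Theorem \ref{thm:known}(5), the frame operator of $\cG(g_1,\cL)$ is $\rho(m)$, where $m(\nu)=D(\cL)\ip{g_1}{\rho(\nu)g_1}$ for $\nu\in\cL^\circ$. Note that $m=m^*$. The operator $\rho(\nu)$ commutes with $\rho(a)$, so the Wexler--Raz relations give
$$
|(m-1)(\nu)|\le D(\cL)\sum_{\mu\in\cL}|(aa^*-1)(\mu)|\,|V_{g_0}g_0(\nu-\mu)| .
$$
We sum over $|\nu|\ge R$ and note that $|\mu|\ge R/2$ or $|\nu-\mu|\ge R/2$ in each term. Since $V_{g_0}g_0$ is a Schwartz function, we obtain $\|m-1\|_{(s)}=O(\eps)$.

Order $\R^{2d}$ lexicographically in linear coordinates, the first of which is $z\cdot\lambda$. Let $P$ be the semigroup of negative elements of $\cL^\circ$, and let $\Pi$ denote restriction to $P$. For small $\eps$, the contraction principle in $\cB^s(\cL^\circ)$ provides a solution of
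$$
\beta=-\Pi\big((m-1)(1+\beta)\big)\qquad\text{with}\quad\|\beta\|_{(s)}=O(\eps).
$$
Then $\beta$ is supported in $P$ and $\Pi(m(1+\beta))=0$. So both $(1+\beta)^*$ and $m(1+\beta)$ are supported in the semigroup $\{0\}\cup(-P)$. Their product is self-adjoint, and hence it is a real scalar $c=1+O(\eps)$. Put
$$
b=c^{-1/2}(1+\beta),\qquad g=\rho(b)^*g_1 .
$$
Then $b^*mb=1$, the operator $\rho(b)$ is invertible, and $\|g-g_0\|_{\cW^s}=O(\eps)$. Since $\rho(b)$ commutes with $\rho(\cL)$, we have $C_gf=C_{g_1}(\rho(b)f)$. Therefore
$$
\|C_gf\|_{\ell^2}^2=\ip{\rho(b^*mb)f}{f}=\|f\|_2^2 ,
$$
and $\cG(g,\cL)$ is a Parseval frame.

Let $f,h$ be as in (2). We have $|V_\varphi(\rho(b)f)|\le|V_\varphi f|*|b|$, and $b$ is supported in $\{z\cdot\lambda\le0\}$. By Lemma \ref{lem:tails}(3b), $\rho(b)f$ satisfies the same decay condition as $f$. The first part of the proof gives $\rho(b)h\in\CC\rho(b)f$, that is, $h\in\CC f$.

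\textbf{Proof of (3).} The space $\cW^s$ is invariant under $\cR$ and $\rho(z)$. It therefore contains the function $f_+$ of Lemma \ref{lem:barrier}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:B}]
Let $t>r$. Choose $s\in(r,t)$, a vector $\lambda=(x_0,\omega_0)\in\cL$ with $\omega_0\ne0$, and a Schwartz window $g_0$ which generates a Parseval frame. Theorem \ref{thm:B} provides $g\in\cW^s\subseteq H^r$. Every $f\in H^t$ satisfies $V_\varphi f(x,\omega)=O((1+|\omega|)^{-t})$ uniformly in $x$, by \eqref{eq:sob} below. This is $o(|z|^{-s})$ in the direction $\lambda$, so $f\notin\cN(g,\cL)$. If $m>n$, we argue in the same way with $s\in(n,m)$. For $f\in C_b^m$, integration by parts gives the required bound $O((1+|\omega|)^{-m})$.

Conversely, if $g\ne0$ belongs to $H^r$ or to $L^2\cap C^n_b$, then so does the function $f_+\in\cN(g,\cL)$ of Lemma \ref{lem:barrier}. The case $g=0$ is trivial.
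\end{proof}

\begin{remark}[Convex recovery]
Let $g$ and $f$ be as in Theorem \ref{thm:B}(2), or as in Theorem \ref{thm:A} with $\cG(g,\cL)$ complete. The convex set $\{h\in\ltd:|V_gh|\le|V_gf|\text{ on }\cL\}$ is then the disc $\{\kappa f:|\kappa|\le1\}$. Maximizing $\operatorname{Re}\ip{h}{u}$ over this set, as in the PhaseMax method \cite{GS}, returns $f$ up to a global phase for every $u$ which is not orthogonal to $f$.
\end{remark}

\begin{remark}[Frames at the critical density]
If $D(\cL)=1$, then a Gabor frame is a Riesz basis \cite{Heil}. The phases of the coefficients can then be changed freely, so every signal with at least two non-zero coefficients lies in $\cN(g,\cL)$. At density one, the windows of Corollary \ref{cor:A}(3) therefore generate complete systems but never frames.
\end{remark}

\section{Conclusion}

The discretization barrier of \cite{GL} forces counterexamples which are as smooth as the window, and it forces no smoother ones. For suitable windows, all smoother signals are determined within $\ltd$ by a single spectrogram sampled on a lattice. The loss of the phases costs no sampling density: the threshold is $D(\cL)\ge1$ for square-integrable windows, and Parseval frames of any finite smoothness can be used on every admissible lattice.

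These are uniqueness statements. The windows are typical or lacunary, the proofs use samples arbitrarily far from the origin, and no quantitative stability is claimed. We have not decided whether frames can be used on the non-admissible lattices of density greater than one, which exist for $d\ge2$.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:tails}}\label{app:tails}

If $|z+z'|\ge R$, then $|z|\ge R/2$ or $|z'|\ge R/2$. Together with $1+R\le2(1+R/2)$, this gives (1).

Let $\Gamma\ni\lambda$ be an open cone in which the assumption on $F$ holds. There are an open cone $\Gamma'\ni\lambda$ and $0<c<1/2$ such that, for $z\in\Gamma'$,
$$
z\cdot\lambda\ge c|z||\lambda|\qquad\text{and}\qquad z-z'\in\Gamma\ \text{ whenever }|z'|<c|z| .
$$
For $z\in\Gamma'$ we have
$$
(F*m)(z)\le\|m\|_{(s)}\sup_{|z'|<c|z|}F(z-z')+m(\{|z'|\ge c|z|\})\sup_{z'\in\operatorname{supp}m}F(z-z').
$$
The first term is $O(|z|^{-s})$ in case (2) and $o(|z|^{-s})$ in case (3). The second term is always $O(|z|^{-s})$, and it is $o(|z|^{-s})$ in case (3a). In case (3b) we have $|z-z'|\ge(z-z')\cdot\lambda/|\lambda|\ge c|z|$ for $z'\in\operatorname{supp}m$, so the last supremum tends to zero. \qed

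\subsection{Proof of Lemma \ref{lem:thin}}\label{app:thin}

A uniformly continuous function in $\ltd$ is bounded. With this remark, the invariance of $\cK$ is clear. The Fourier transform conjugates $\rho(x,\omega)$ into $\rho(\omega,-x)$, so it suffices to consider the three conditions on $f$ itself. Only countably many exponents are needed, namely $t=1/j$ and $q=2-1/j$ with $j\in\N$. It thus remains to show that a set $K$ is thin along $\lambda$ if it is bounded in $H^t$, in $L^2$ and in a H\"older norm, or in $L^2\cap L^q$. Let $\psi\in\cS(\R^d)$. The constants $M$ below depend only on $K$, $\psi$ and $\lambda$.

If $K$ is bounded in $H^t$, then Plancherel's theorem and the inequality $1+|\omega|\le(1+|\xi|)(1+|\xi-\omega|)$ give
\begin{equation}\label{eq:sob}
|\ip{f}{\rho(x,\omega)\psi}|\le\int|\hat f(\xi)||\hat\psi(\xi-\omega)|\,d\xi\le M(1+|\omega|)^{-t}\qquad(f\in K).
\end{equation}
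In the H\"older case of order $t\le1$, put $F=f\,\overline{\psi(\cdot-x)}$ and $y=\omega/(2|\omega|^2)$. For $|\omega|\ge1$ we have
$$
|\ip{f}{\rho(x,\omega)\psi}|=|\hat F(\omega)|\le\tfrac12\|F-F(\cdot-y)\|_1\le M|\omega|^{-t}.
$$
Since $\omega_0\ne0$, in both cases $\Theta_\psi(m)=0$ for every $m$.

If $K$ is bounded in $L^2\cap L^q$, then H\"older's inequality and $x_0\ne0$ give
$$
\sum_{k\in\Z}|\ip{f}{\rho(k\lambda)\psi}|^q\le\|\psi\|_1^{q-1}\int|f(y)|^q\sum_{k\in\Z}|\psi(y-kx_0)|\,dy\le M .
$$
Hence $\Theta_\psi(m)\le M^{1/q}m^{1-1/q}=o(\sqrt m)$, because $q<2$. \qed

\end{document}
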